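# A SHORT PROOF OF ROCKAFELLAR'S PERTURBATION THEOREM FOR SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* subgradient calculus, optimal value functions, Lagrange multipliers, generalized Jacobians, quadratic penalties.

## 1. INTRODUCTION

In 1985, Rockafellar [13] showed how the subgradients of an optimal value function can be estimated by Lagrange multipliers. His setting is a finite-dimensional problem with a lower semicontinuous objective, closed constraint sets and a locally Lipschitzian constraint mapping, subject to a level-boundedness condition. This perturbation theorem, on which the calculus in [13] rests, has three forms there. The first has no explicit constraints [13, theorem 3.1]. The second has constraints $F(x)+u\in C$, $x\in D$ [13, theorem 3.2]. The third lets all the data depend on the parameter, at the price of a constraint qualification [13, theorem 8.3].

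The purpose of this paper is to derive all three forms, with their full conclusions, from one elementary minimization argument. The chain rule and the sum rule of [13] follow from it by substitution, under their original qualification conditions. No rule of subdifferential calculus is assumed. The only outside results used are the theorems of Rademacher and Carathéodory and dominated convergence.

Earlier proofs build a calculus first. In [13] the second form depends on a sum rule, a product rule, a limit theorem and a scalarization formula, and ordinary and singular subgradients need separate arguments. The third form is reached through an exact penalty theorem, a multiplier rule and a chain rule. The nonconvex calculus of Mordukhovich [9, 10] and Ioffe [6] gives a better route, set out by Rockafellar and Wets [14]. It starts with a penalty argument, deduces rules for intersections, images, compositions and parametric minimization, and then compares the result with Clarke's generalized Jacobian. Recent treatments in more general settings also proceed by combining rules [1, 7].

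Here the initial penalty argument is made to do all the work. The epigraph of the value function is locally the projection of a set $G^{-1}(S)$, with $G$ locally Lipschitzian and $S$ closed. We look for a nearest point of this projection, penalize the constraint with weight $j$, and at the same time average $G$ over balls of radius $1/j$. The averaging costs only $O(1/j)$ and makes the problem differentiable. Setting the gradient equal to zero gives the multiplier relation.

Both devices are old. Multipliers were obtained from quadratic penalties by McShane [8] and, for limiting normals, by Mordukhovich [9]; see also [5]. The closest model for our argument is the proof of [14, theorem 6.14], which treats a smooth mapping without a projection. Smooth approximation of Lipschitzian mappings underlies Warga's derivate containers [16], which Sussmann [15] combined with limiting normal cones in a theorem on set separation. The estimates below are known, also in their versions with limiting normals [6, 10, 14]. Our contribution is the direct proof. Remark 3.3 lists the steps it removes.

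We now fix notation. Let $C\subset R^n$ be closed relative to a neighborhood of $\bar x\in C$. A vector $y$ is a *proximal normal* to $C$ at $x\in C$ if $x$ is the only point of $C$ nearest to $x+ty$ when $t>0$ is small. If $x$ is any point of $C$ nearest to $c$, then all nonnegative multiples of $c-x$ are proximal normals at $x$, because $x$ is the only point nearest to $x+t(c-x)$ for $0<t<1$. Put

$$\hat N_C(\bar x)=\{\lim y^k \mid y^k \text{ is a proximal normal to } C \text{ at } x^k,\ x^k\to\bar x\},\qquad N_C(\bar x)=\operatorname{cl\,co}\hat N_C(\bar x). \tag{1.1}$$

Both are closed cones containing $0$, and the second is Clarke's normal cone [3]. Nearest points in a product are found factor by factor, so

$$\hat N_{C_1\times C_2}(\bar x_1,\bar x_2)\subset \hat N_{C_1}(\bar x_1)\times\hat N_{C_2}(\bar x_2). \tag{1.2}$$

Let $f:R^n\to\bar R=[-\infty,\infty]$ be finite at $\bar x$. It is called *strictly lower semicontinuous* at $\bar x$ if $\min\{f,\alpha\}$ is lower semicontinuous near $\bar x$ for some $\alpha>f(\bar x)$. Its epigraph is then locally closed at $(\bar x,f(\bar x))$. Since one can always move upward in an epigraph, every normal to it has the form $(v,-\eta)$ with $\eta\ge0$. Put

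$$\hat\partial f(\bar x)=\{v\mid (v,-1)\in\hat N_{\operatorname{epi}f}(\bar x,f(\bar x))\},\qquad \hat\partial^\infty f(\bar x)=\{v\mid (v,0)\in\hat N_{\operatorname{epi}f}(\bar x,f(\bar x))\}. \tag{1.3}$$

The same formulas without hats define Clarke's sets $\partial f(\bar x)$ and $\partial^\infty f(\bar x)$. Thus a hat always marks a limiting object, as in [13].

In [13] the two hatted sets are introduced as the sets of limits $\lim v^k$ and $\lim t_kv^k$ with $t_k\downarrow0$, respectively. There $x^k\to\bar x$, $f(x^k)\to f(\bar x)$, and $v^k$ is a *proximal subgradient* at $x^k$:

$$f(x)\ge f(x^k)+v^k\cdot(x-x^k)-r_k|x-x^k|^2\quad\text{for some } r_k>0 \text{ and all } x \text{ near } x^k.$$

This inequality makes $(v^k,-1)$ a proximal normal to the epigraph at $(x^k,f(x^k))$. Such limits therefore belong to the sets (1.3), and an upper estimate for (1.3) applies to them. The two definitions in fact agree [11], but we shall not need the converse.

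For a locally Lipschitzian mapping $G$, the *generalized Jacobian* $\partial G(\bar z)$ is the convex hull of all limits of Jacobians $\nabla G(z^k)$ at points of differentiability $z^k\to\bar z$. It is compact. Multipliers are row vectors, and $y\,\partial G(\bar z)=\{yA\mid A\in\partial G(\bar z)\}$. A cone is *pointed* if a finite sum of its elements can vanish only when every term does.

## 2. TECHNICAL PRELIMINARIES

The main argument uses only the following familiar property of averages (cf. [2], [14, theorem 9.67], [16]).

**PROPOSITION 2.1.** Let $G:R^N\to R^l$ be locally Lipschitzian, let $\sigma$ be the uniform probability measure on the unit ball of $R^N$, and put

$$G_j(z)=\int G(z+\omega/j)\,d\sigma(\omega),\qquad j=1,2,\dots$$

(a) Each $G_j$ is differentiable everywhere. For each ball $Q$ there is a constant $L$ such that $|G_j-G|\le L/j$ and $|\nabla G_j|\le L$ on $Q$ for all $j$.

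(b) If $z^k\to\bar z$, $j(k)\to\infty$ and $\nabla G_{j(k)}(z^k)\to A$, then $A\in\partial G(\bar z)$.

*Proof.* Fix $z$ and $j$. By Rademacher's theorem, $G$ is differentiable at $z+\omega/j$ for almost every $\omega$. Its difference quotients are locally bounded, so dominated convergence shows that $G_j$ is differentiable at $z$, with

$$\nabla G_j(z)=\int\nabla G(z+\omega/j)\,d\sigma(\omega).$$

The bounds in (a) hold with $L$ a Lipschitz constant for $G$ on the set of points within distance 2 of $Q$.

Let $\delta>0$. By local boundedness and the definition of $\partial G(\bar z)$, all Jacobians of $G$ at points close enough to $\bar z$ are at distance at most $\delta$ from $\partial G(\bar z)$. The matrices with this property form a closed convex set. That set therefore contains the averages $\nabla G_{j(k)}(z^k)$ for large $k$, and hence $A$. Let $\delta\downarrow0$. ∎

Each perturbation theorem in [13] asserts two inclusions, together with their consequences for Clarke's subgradients as listed in [13, proposition 2.1]. These consequences go back to [11, 12]. They hold for any strictly lower semicontinuous function and play no part in the proof of the inclusions. We prove them for completeness, and the reader may go directly to Section 3.

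**PROPOSITION 2.2.** Let $p:R^d\to\bar R$ be finite and strictly lower semicontinuous at $\bar u$. Suppose $\hat\partial p(\bar u)\subset M$ and $\hat\partial^\infty p(\bar u)\subset M^\infty$, where $M^\infty$ is a cone. Write $M_0=M\cap\partial p(\bar u)$ and $M_0^\infty=M^\infty\cap\partial^\infty p(\bar u)$.

(a) One has $\partial p(\bar u)=\operatorname{cl\,co}[M_0+M_0^\infty]\subset\operatorname{cl\,co}[M+M^\infty]$. In particular, $M_0\ne\emptyset$ if $\partial p(\bar u)\neq\emptyset$. If $\partial p(\bar u)=\emptyset$, then $\partial^\infty p(\bar u)=\operatorname{cl\,co}M_0^\infty$.

(b) If $M^\infty$ is pointed, then $\partial^\infty p(\bar u)$ is pointed, $\partial p(\bar u)=\operatorname{co}[M_0+M_0^\infty]$ and $\partial^\infty p(\bar u)=\operatorname{co}M_0^\infty$.

(c) If $M^\infty=\{0\}$, then $\partial p(\bar u)$ is a nonempty bounded subset of $\operatorname{co}M$. Moreover $p$ is Lipschitz continuous near $\bar u$, and its Lipschitz modulus at $\bar u$ is at most $\sup_{v\in M}|v|$.

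*Proof.* Write $T=\operatorname{epi}p$, $\bar e=(\bar u,p(\bar u))$, $K=\hat N_T(\bar e)$, and

$$K'=\{t(v,-1)\mid t>0,\ v\in M_0\}\cup(M_0^\infty\times\{0\}).$$

Then $K\subset K'\subset N_T(\bar e)$, so $N_T(\bar e)=\operatorname{cl\,co}K'$. The sections of $\operatorname{co}K'$ at heights $-1$ and $0$ are $\operatorname{co}[M_0+M_0^\infty]$ and $\operatorname{co}M_0^\infty$. A sequence in $\operatorname{co}K'$ whose limit has height $-1$ can be rescaled to have height $-1$ eventually. If $\partial p(\bar u)=\emptyset$, all of $K'$ has height $0$. This proves (a).

In case (b) the closed cone $K$ is pointed. By compactness there is $\gamma>0$ with $|\sum k_i|\ge\gamma\sum|k_i|$ for all $k_0,\dots,k_d\in K$. By Carathéodory's theorem every element of $\operatorname{co}K$ is such a sum, so $\operatorname{co}K$ is closed. Hence $N_T(\bar e)=\operatorname{co}K=\operatorname{co}K'$, and this cone is pointed. Taking sections gives (b).

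In case (c), $K$ has no nonzero element of height $0$. Since $K$ is closed, $\hat\partial p(\bar u)$ is bounded. It is also nonempty: projecting the points $(\bar u,p(\bar u)-1/k)$ on $T$ gives unit proximal normals, whose cluster points lie in $K$. Part (b), with $\hat\partial p(\bar u)$ in place of $M$, gives $\partial p(\bar u)=\operatorname{co}\hat\partial p(\bar u)\subset\operatorname{co}M$.

The Lipschitz estimate follows by the usual proximal invariance argument (cf. [4, Chapter 4]). Fix $L>\sup\{|v|\mid v\in\hat\partial p(\bar u)\}$. All proximal normals $(v,-\eta)$ at points near $\bar e$ satisfy $|v|\le L\eta$, for otherwise $K$ would contain a unit vector with $|v|\ge L\eta$. So there is a ball $U$ about $\bar e$ such that each $e\in U$ has a nearest point $\pi\in T$, and $(e-\pi)\cdot h\le0$ for every $h$ of the form $(w,L|w|)$. For such $e$ and $h$,

$$\operatorname{dist}(e+h,T)^2\le|e+h-\pi|^2\le\operatorname{dist}(e,T)^2+|h|^2 .$$

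Suppose $e\in T\cap U$ and $e+h\in U$. Taking $k$ steps $h/k$ gives $\operatorname{dist}(e+h,T)^2\le|h|^2/k$ for every $k$, so $e+h\in T$. With $e=\bar e$ this yields $p(u)\le p(\bar u)+L|u-\bar u|$ near $\bar u$. Being lower semicontinuous at $\bar u$, the function $p$ is thus continuous there. For $u,u'$ near $\bar u$ we may then take $e=(u,p(u))$ and $w=u'-u$, and obtain $p(u')\le p(u)+L|u'-u|$. ∎

## 3. BASIC THEOREMS ON PERTURBATIONS

The minimization argument is stated for sets, so that it covers ordinary and singular subgradients at once.

**THEOREM 3.1.** Let $G:R^n\times R^q\to R^l$ be locally Lipschitzian ($n=0$ is allowed), let $S\subset R^l$ be closed, and put

$$Z=G^{-1}(S),\qquad E=\{e\mid (x,e)\in Z\text{ for some }x\}.$$

Suppose $\bar e\in E$ has a compact neighborhood $V$ such that $Z_V=Z\cap(R^n\times V)$ is bounded. Then $E\cap V$ is compact, and for every $v\in\hat N_E(\bar e)$ there exist $\bar z=(\bar x,\bar e)\in Z$, $A\in\partial G(\bar z)$, $y\in\hat N_S(G(\bar z))$ and $\lambda\ge0$ with

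$$yA=(0,\lambda v),\qquad \lambda+|y|=1. \tag{3.1}$$

*Proof.* The set $Z_V$ is compact, and so is its projection $E\cap V$. Choose a closed ball $Q$ containing $Z_V$ in its interior, and take $G_j$ and $L$ from proposition 2.1.

First let $v'$ be a proximal normal to $E$ at a point $e'\in E\cap V$. Choose $t>0$ such that $e'$ is the only point of $E$ nearest to $c=e'+tv'$. Let $(z_j,s_j)$, with $z_j=(x_j,e_j)$, minimize

$$|e-c|^2+j\,|G_j(z)-s|^2\quad\text{over } z=(x,e)\in Q,\ s\in S. \tag{3.2}$$

A minimizer exists because $Q$ is compact, $S$ is closed, and the function tends to $\infty$ with $|s|$. Comparison with a point $z'=(x',e')\in Z_V$ and $s=G(z')$ gives

$$|e_j-c|^2+j\,|G_j(z_j)-s_j|^2\le|e'-c|^2+L^2/j. \tag{3.3}$$

It follows that $G(z_j)-s_j\to0$. Every cluster point $(x,e)$ of $\{z_j\}$ therefore lies in $Z$. It also satisfies $|e-c|\le|e'-c|$, so $e=e'$ and $(x,e)\in Z_V$. Hence $e_j\to e'$, and $z_j$ is interior to $Q$ for large $j$.

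Minimality in $s$ says that $s_j$ is a point of $S$ nearest to $G_j(z_j)$. Thus

$$y_j=(j/t)\,(G_j(z_j)-s_j)$$

is a proximal normal to $S$ at $s_j$. For large $j$, minimality in $z$ says that the gradient of (3.2) in $z$ vanishes, that is,

$$y_j\nabla G_j(z_j)=(0,(c-e_j)/t)\longrightarrow(0,v'). \tag{3.4}$$

Now write $v=\lim v^k$, where $v^k$ is a proximal normal to $E$ at $e^k\in E\cap V$ and $e^k\to\bar e$. Apply the preceding construction to each pair $(e^k,v^k)$. Choose $j=j(k)\ge k$ so large that

$$|e_j-e^k|,\qquad |G(z_j)-s_j|,\qquad |y_j\nabla G_j(z_j)-(0,v^k)|$$

are all less than $1/k$. Denote the corresponding $z_j$, $s_j$, $y_j$, $\nabla G_j(z_j)$ by $z^k$, $s^k$, $y^k$, $A^k$, and put $\lambda_k=1/(1+|y^k|)$.

Along a subsequence, the bounded sequence $(z^k,A^k,\lambda_k,\lambda_ky^k)$ converges to some $(\bar z,A,\lambda,y)$ with $\bar z=(\bar x,\bar e)$ and $\lambda+|y|=1$. Since $s^k\to G(\bar z)$, we have $\bar z\in Z$ and $y\in\hat N_S(G(\bar z))$. Proposition 2.1(b) gives $A\in\partial G(\bar z)$. Finally $yA=\lim\lambda_ky^kA^k=(0,\lambda v)$. ∎

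We come to the perturbation theorem in its most general form.

**THEOREM 3.2.** Let $f:R^n\times R^d\to\bar R$ be lower semicontinuous, let $F:R^n\times R^d\to R^m$ be locally Lipschitzian, and let $C\subset R^m$ and $D\subset R^n\times R^d$ be closed. Put

$$p(u)=\inf_x\{f(x,u)\mid F(x,u)\in C,\ (x,u)\in D\},$$

and let $X(u)$ be the set of minimizers. Suppose $p(\bar u)$ is finite and that, for some $\varepsilon>0$ and $\bar\alpha>p(\bar u)$, the set

$$W_\alpha=\{(x,u)\in D\mid F(x,u)\in C,\ f(x,u)\le\alpha,\ |u-\bar u|\le\varepsilon\}\quad\text{is bounded for }\alpha=\bar\alpha. \tag{3.5}$$

(a) Then $p$ is strictly lower semicontinuous at $\bar u$. The set $X(u)$ is nonempty and compact whenever $|u-\bar u|\le\varepsilon$ and $p(u)<\bar\alpha$. If $u^k\to\bar u$, $p(u^k)\to p(\bar u)$ and $x^k\in X(u^k)$, then $\{x^k\}$ is bounded and its cluster points lie in $X(\bar u)$.

(b) Suppose also that at each $\bar w=(\bar x,\bar u)$ with $\bar x\in X(\bar u)$,

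$$a\in\hat\partial^\infty f(\bar w),\ \ b\in\hat N_D(\bar w),\ \ y\in\hat N_C(F(\bar w)),\ \ 0\in a+b+y\,\partial F(\bar w)\ \Longrightarrow\ (a,b,y)=0. \tag{3.6}$$

Taking unions over these points $\bar w$, define

$$\begin{aligned}M&=\bigcup_{\bar w}\{v\mid \exists\,y\in\hat N_C(F(\bar w))\text{ with }(0,v)\in\hat\partial f(\bar w)+y\,\partial F(\bar w)+\hat N_D(\bar w)\},\\ M^\infty&=\bigcup_{\bar w}\{v\mid \exists\,y\in\hat N_C(F(\bar w))\text{ with }(0,v)\in\hat\partial^\infty f(\bar w)+y\,\partial F(\bar w)+\hat N_D(\bar w)\}.\end{aligned} \tag{3.7}$$

Then $\hat\partial p(\bar u)\subset M$ and $\hat\partial^\infty p(\bar u)\subset M^\infty$, and proposition 2.2 applies. The same is true with all hats removed from (3.6) and (3.7).

*Remark 3.1.* The version without hats is [13, theorem 8.3]. It follows from the version with hats, since removing them strengthens the hypothesis and enlarges both sets.

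*Proof.* The sets $W_\alpha$ with $\alpha\le\bar\alpha$ are compact. If $|u-\bar u|\le\varepsilon$ and $p(u)<\bar\alpha$, then $X(u)$ is the set of minimizers of a lower semicontinuous function on a nonempty section of $W_{\bar\alpha}$, so it is nonempty and compact. Consequently, for $\alpha<\bar\alpha$, the set $\{u\mid |u-\bar u|\le\varepsilon,\ p(u)\le\alpha\}$ is the projection of $W_\alpha$ and is closed. Thus $\min\{p,\bar\alpha\}$ is lower semicontinuous near $\bar u$. The sequence $(x^k,u^k)$ in (a) eventually lies in $W_\alpha$ for each $\alpha>p(\bar u)$, which gives the last assertion of (a).

For (b), apply theorem 3.1 with $e=(u,\alpha)$, $\bar e=(\bar u,p(\bar u))$ and

$$G(x,u,\alpha)=\big((x,u,\alpha),\ (x,u),\ F(x,u)\big),\qquad S=\operatorname{epi}f\times D\times C.$$

Its boundedness hypothesis holds by (3.5). By the attainment in (a), $E$ coincides with $\operatorname{epi}p$ near $\bar e$. The points of $Z$ over $\bar e$ are the points $(\bar w,f(\bar w))$ with $\bar w=(\bar x,\bar u)$ and $\bar x\in X(\bar u)$. The only nonlinear component of $G$ is $F$, so a matrix in $\partial G(\bar w,f(\bar w))$ consists of constant blocks and one block $J\in\partial F(\bar w)$.

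Let $(v,-\eta)\in\hat N_{\operatorname{epi}p}(\bar e)$. Theorem 3.1 and (1.2) provide such $\bar w$ and $J$, together with elements

$$\lambda\ge0,\quad(a,-\mu)\in\hat N_{\operatorname{epi}f}(\bar w,f(\bar w)),\quad b\in\hat N_D(\bar w),\quad y\in\hat N_C(F(\bar w)),$$

not all zero, which satisfy

$$a+b+yJ=(0,\lambda v),\qquad\mu=\lambda\eta. \tag{3.8}$$

If $\lambda=0$, then $\mu=0$, and (3.6) forces $a$, $b$ and $y$ to vanish too. Hence $\lambda>0$, and we may divide by it. For $\eta=1$ the result says $v\in M$, and for $\eta=0$ it says $v\in M^\infty$. ∎

For additive perturbations the constraint qualification holds automatically.

**COROLLARY 3.2.1.** ([13, theorem 3.2].) Let $f:R^n\to\bar R$ be lower semicontinuous, let $F:R^n\to R^m$ be locally Lipschitzian, and let $C\subset R^m$ and $D\subset R^n$ be closed. Write $f+\delta_D$ for the function equal to $f$ on $D$ and to $\infty$ elsewhere. Put

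$$p(u)=\inf\{f(x)\mid F(x)+u\in C,\ x\in D\},$$

and let $X(u)$ be the set of minimizers. Suppose $p(\bar u)$ is finite and that, for some $\varepsilon>0$ and $\bar\alpha>p(\bar u)$, the set

$$\{x\in D\mid f(x)\le\bar\alpha,\ F(x)+u\in C\text{ for some }u\text{ with }|u-\bar u|\le\varepsilon\}$$

is bounded. Then the conclusions of theorem 3.2(a) hold, and

$$\begin{aligned}\hat\partial p(\bar u)&\subset M:=\bigcup_{\bar x\in X(\bar u)}\{y\in\hat N_C(F(\bar x)+\bar u)\mid 0\in\hat\partial(f+\delta_D)(\bar x)+y\,\partial F(\bar x)\},\\ \hat\partial^\infty p(\bar u)&\subset M^\infty:=\bigcup_{\bar x\in X(\bar u)}\{y\in\hat N_C(F(\bar x)+\bar u)\mid 0\in\hat\partial^\infty(f+\delta_D)(\bar x)+y\,\partial F(\bar x)\}.\end{aligned}$$

Proposition 2.2 applies to these sets, and also to the larger sets of [13] obtained by removing the hats on the right.

*Proof.* Use theorem 3.2 with the objective $(x,u)\mapsto(f+\delta_D)(x)$, the mapping $(x,u)\mapsto F(x)+u$, and the whole space in place of $D$. Condition (3.5) holds. In (3.6) and (3.7), normals to the whole space are zero, and subgradients of the objective have the form $(\xi,0)$ by (1.2). The generalized Jacobian consists of the matrices $[J,\ I]$ with $J\in\partial F(\bar x)$. The relations in (3.7) therefore read

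$$v=y,\qquad 0\in\xi+y\,\partial F(\bar x).$$

When $v=0$ they force $y=0$ and $\xi=0$, which verifies (3.6). For general $v$ they give the stated sets. ∎

**COROLLARY 3.2.2.** ([13, theorem 3.1].) Let $p(u)=\inf_xf(x,u)$, with $f$ lower semicontinuous and $p(\bar u)$ finite. Suppose (3.5) holds with the constraints omitted. Then the conclusions of theorem 3.2(a) hold, and proposition 2.2 applies with

$$\hat\partial p(\bar u)\subset M:=\bigcup_{\bar x\in X(\bar u)}\{v\mid(0,v)\in\hat\partial f(\bar x,\bar u)\},\qquad\hat\partial^\infty p(\bar u)\subset M^\infty:=\bigcup_{\bar x\in X(\bar u)}\{v\mid(0,v)\in\hat\partial^\infty f(\bar x,\bar u)\}.$$

*Proof.* Take $F=0$ and let $C$ and $D$ be whole spaces. Then $b=0$ and $y=0$ in (3.6), and hence $a=0$. ∎

*Remark 3.2.* This unconstrained case already has a short proof in [13]. If $v$ is a proximal subgradient of $p$ at $u$ and $x\in X(u)$, then $(0,v)$ is a proximal subgradient of $f$ at $(x,u)$, since $f(x',u')\ge p(u')$ with equality at $(x,u)$. Theorem 3.2(a) permits passage to the limit. This also proves the corollary with the sequential definitions of the hatted sets. The simplification offered here concerns the constrained cases.

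*Remark 3.3.* The shortest earlier proof of corollary 3.2.1 known to us starts from the proximal subgradient inequality for $p$. It then needs three further results:

- the limiting sum rule for a lower semicontinuous and a Lipschitzian function, which is proved by a penalty argument like (3.2);
- the inclusion $\hat\partial(y\cdot F)\subset y\,\partial F$, which rests on Rademacher's theorem and a further integration argument (cf. [14, theorems 9.61 and 9.62]);
- closedness properties of the subgradient and Jacobian mappings, for separate limits in the ordinary and singular cases.

For theorem 3.2 one uses, beyond these, the chain rule for an extended-real-valued function of a Lipschitzian mapping and the rule for parametric minimization [14, theorems 10.49 and 10.13]. The passage to Clarke's sets then uses the identification of singular subgradients with horizontal normals [11], [14, theorem 8.9].

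The proof above keeps one penalty argument and one integration, the latter being proposition 2.1. All the other steps are dropped. The vector $y_j$ is a proximal normal by definition and $\nabla G_j$ is an average of Jacobians, so their limits are already the objects in the statement. The longer route does yield more in one respect: it replaces $y\,\partial F$ in theorem 3.2 by the possibly smaller set $\hat\partial(y\cdot F)$. That refinement is not part of [13, theorem 8.3], and we do not claim it.

## 4. CHAIN RULE AND SUM RULE

In [13] the chain rule is a prerequisite for the general perturbation theorem. Here it is another instance of theorem 3.1.

**THEOREM 4.1.** ([13, theorem 7.1].) Let $p=g\circ H$, where $H:R^d\to R^m$ is locally Lipschitzian and $g:R^m\to\bar R$ is lower semicontinuous. Suppose $p(\bar u)$ is finite and no nonzero $y\in\hat\partial^\infty g(H(\bar u))$ satisfies $0\in y\,\partial H(\bar u)$. Then

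$$\hat\partial p(\bar u)\subset M:=\hat\partial g(H(\bar u))\,\partial H(\bar u),\qquad\hat\partial^\infty p(\bar u)\subset M^\infty:=\hat\partial^\infty g(H(\bar u))\,\partial H(\bar u),$$

and proposition 2.2 applies. The same is true with the hats removed from the subgradient sets of $g$.

*Proof.* Apply theorem 3.1 with $n=0$, $G(u,\alpha)=(H(u),\alpha)$ and $S=\operatorname{epi}g$, so that $E=\operatorname{epi}p$. For $(v,-\eta)\in\hat N_E(\bar u,p(\bar u))$ it gives $J\in\partial H(\bar u)$, and $\lambda\ge0$ and $(y,-\mu)\in\hat N_S(H(\bar u),p(\bar u))$, not both zero, with $yJ=\lambda v$ and $\mu=\lambda\eta$. The hypothesis excludes $\lambda=0$. Divide by $\lambda$ and take $\eta=1$ or $\eta=0$. The hats can be removed as in remark 3.1. ∎

**THEOREM 4.2.** ([13, theorem 8.1].) Let $f=f_1+\dots+f_r$, where each $f_i:R^d\to\bar R$ is lower semicontinuous and finite at $\bar u$. Suppose that vectors $y_i\in\partial^\infty f_i(\bar u)$ have sum zero only if they are all zero. Then

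$$\partial f(\bar u)\subset\sum_i\partial f_i(\bar u),\qquad\partial^\infty f(\bar u)\subset\sum_i\partial^\infty f_i(\bar u).$$

*Proof.* In theorem 3.1 take $x=(\alpha_1,\dots,\alpha_r)$, $e=(u,\alpha)$, $\bar e=(\bar u,f(\bar u))$ and

$$G(x,e)=\Big((u,\alpha_1),\dots,(u,\alpha_r),\ \sum_i\alpha_i-\alpha\Big),\qquad S=\operatorname{epi}f_1\times\dots\times\operatorname{epi}f_r\times\{0\}.$$

The $f_i$ are bounded below near $\bar u$, so the boundedness hypothesis holds and $E$ coincides with $\operatorname{epi}f$ near $\bar e$. The only point of $Z$ over $\bar e$ has $\alpha_i=f_i(\bar u)$.

For $(v,-\eta)\in\hat N_E(\bar e)$, write the multiplier in (3.1) as $((y_1,-\mu_1),\dots,(y_r,-\mu_r),\nu)$. Then $\sum y_i=\lambda v$ and $\mu_i=\nu=\lambda\eta$. The hypothesis excludes $\lambda=0$. Thus $\hat N_E(\bar e)$ lies in the image of the closed convex cone

$$\{(y_1,\dots,y_r,\eta)\mid(y_i,-\eta)\in N_{\operatorname{epi}f_i}(\bar u,f_i(\bar u))\text{ for all }i\}$$

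under the linear map $(y_1,\dots,y_r,\eta)\mapsto(\sum y_i,-\eta)$. By hypothesis this map vanishes at no unit vector of the cone. By compactness, bounded sets then have bounded preimages in the cone, so the image is closed. It is also convex, and therefore contains $N_E(\bar e)$. Take $\eta=1$ and $\eta=0$. ∎

## REFERENCES

1. BENKO M. & MEHLITZ P., Calmness and calculus: two basic patterns, arXiv:2008.07114 (2020).
2. BURKE J. V., HOHEISEL T. & KANZOW C., Gradient consistency for integral-convolution smoothing functions, *Set-Valued Var. Anal.* **21**, 359–376 (2013).
3. CLARKE F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).
4. CLARKE F. H., LEDYAEV YU. S., STERN R. J. & WOLENSKI P. R., *Nonsmooth Analysis and Control Theory*, Springer, New York (1998).
5. HAESER G. & OLIVEIRA DOS SANTOS D., A simple proof of existence of Lagrange multipliers, arXiv:2402.05335 (2024).
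6. IOFFE A. D., Approximate subdifferentials and applications. I. The finite-dimensional theory, *Trans. Amer. Math. Soc.* **281**, 389–416 (1984).
7. MAO W. & YE J. J., Directional subdifferentials of the value function in Asplund spaces, arXiv:2608.20241 (2026).
8. McSHANE E. J., The Lagrange multiplier rule, *Amer. Math. Monthly* **80**, 922–925 (1973).
9. MORDUKHOVICH B. S., Maximum principle in problems of time optimal control with nonsmooth constraints, *J. Appl. Math. Mech.* **40**, 960–969 (1976).
10. MORDUKHOVICH B. S., *Variational Analysis and Applications*, Springer, Cham (2018).
11. ROCKAFELLAR R. T., Proximal subgradients, marginal values, and augmented Lagrangians in nonconvex optimization, *Math. Oper. Res.* **6**, 424–436 (1981).
12. ROCKAFELLAR R. T., Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming, *Math. Programming Study* **17**, 28–66 (1982).
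13. ROCKAFELLAR R. T., Extensions of subgradient calculus with applications to optimization, *Nonlinear Analysis* **9**, 665–698 (1985).
14. ROCKAFELLAR R. T. & WETS R. J-B., *Variational Analysis*, Springer, Berlin (1998).
15. SUSSMANN H. J., Set transversality, approximating multicones, Warga derivate containers and Mordukhovich cones, *Proc. 44th IEEE Conference on Decision and Control* (2005).
16. WARGA J., Derivate containers, inverse functions, and controllability, in *Calculus of Variations and Control Theory* (edited by D. L. Russell), Academic Press, New York (1976).
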